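# A short convergence proof for modified subgradient extragradient methods for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan, Li and Qin proved that four inertial subgradient extragradient methods converge in norm to the minimum-norm solution of a solvable variational inequality in a real Hilbert space. Their operator is pseudomonotone, sequentially weakly continuous on the feasible set, and Lipschitz continuous (for adaptive step sizes) or uniformly continuous (for Armijo-type step sizes). We give one short, self-contained proof of all four theorems, for the full range of their parameters. It needs no preliminary bound on the iterates, no lemma on non-monotone real sequences, no passage through the Minty problem and no convexity of the solution set. Pseudomonotonicity is required only on the feasible set.

## 1 Introduction and preliminaries

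The purpose of this paper is to simplify the proof of the strong convergence theorems of Tan et al. (2021). Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M:\mathcal H\to\mathcal H$. The theorems concern the problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,y-x^*\rangle\ge 0\quad\text{for all } y\in C, \tag{VIP}$$

whose solution set we denote by $S$. We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. The operator $M$ is called

- *pseudomonotone on $C$* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for $x,y\in C$;
- *sequentially weakly continuous on $C$* if $w_k\in C$ and $w_k\rightharpoonup z$ imply $Mw_k\rightharpoonup Mz$.

Censor et al. (2011) showed that the second projection in the extragradient method of Korpelevich (1976) can be taken onto a half-space. Tan et al. (2021) allow different step sizes in the two projections. They add an inertial term and a vanishing pull towards the origin, as in the iteration of Halpern (1967). Their step sizes follow either the adaptive rule of Liu and Yang (2020) or the line search of Cai et al. (2021).

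After a descent estimate, the known analysis of such methods has two substantial parts. The first shows that weak limits of approximate solutions belong to $S$. Tan et al. quote this from Thong et al. (2020) and Cai et al. (2021). The usual argument is that of Vuong (2018); see also Boţ et al. (2020, proof of Theorem 2.1). It treats zeros of $M$ separately, perturbs the test point by small multiples of $Mw_k/\|Mw_k\|^2$, and ends with the Minty lemma of Cottle and Yao (1992). The perturbed point may leave $C$, so pseudomonotonicity is used outside $C$.

The second part deduces convergence in norm. One first bounds the iterates and then applies a lemma on non-monotone real sequences, such as that of Maingé (2008) or Saejung and Yotkaew (2012). The shortest version we know is the proof of Khatibzadeh and Mohebbi (2016, Theorem 2.3) for Halpern iterations in Hadamard spaces. It has no inertial term and takes the weak-limit property as a hypothesis, but it still contains both of these steps.

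Our simplifications are the following.

1. The descent estimate for both types of method comes from one chain of inequalities, with no cases (Lemma 2.1).
2. Weak limits are identified by testing at one fixed point of a segment in $C$ (Lemma 2.2).
3. Convergence in norm comes from one recursion (Lemma 2.3). Let $p$ be a solution of least norm. The error term of the recursion can be positive only if the new iterate has norm less than $\|p\|$ and the residual is small. So the only iterates that need a compactness argument are automatically bounded and are already approximate solutions. This removes both the boundedness step and the lemma on non-monotone sequences.

Remark 2.3 records the ideas that we take from earlier work.

We use only the following textbook facts (see Bauschke and Combettes 2017). Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded. Closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $w\in K$,

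$$w=P_Kx\iff\langle x-w,y-w\rangle\le0\quad\text{for all }y\in K. \tag{1.1}$$

In particular, $x=P_C(x-tMx)$ whenever $x\in S$ and $t>0$.

## 2 Main results

We treat the four methods as one scheme with two step size rules, under the following conditions.

**(C1)** The set $C$ is nonempty, closed and convex, and $S\ne\emptyset$.

**(C2)** The operator $M$ is uniformly continuous on $\mathcal H$, and is pseudomonotone and sequentially weakly continuous on $C$.

**(C3)** The sequences $\tau_n\in(0,1)$, $\epsilon_n>0$ and $\sigma_n$ satisfy $\tau_n\to0$, $\sum_n\tau_n=\infty$, $\epsilon_n/\tau_n\to0$, and $a\le\sigma_n\le1-\tau_n$ for some $a>0$.

**(C4)** The constants $\alpha,\gamma,\mu>0$ satisfy $\kappa:=1-|1-\gamma/\alpha|-\gamma\mu>0$.

---

**Algorithm 2.1**

**Initialization.** Fix $\phi>0$, points $x_0,x_1\in\mathcal H$, and parameters as in (C3) and (C4).

**Iterative steps.** For $n\ge1$, let $\phi_n=\min\{\phi,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\phi_n=\phi$ if $x_n=x_{n-1}$. With a step size $\lambda_n>0$, put

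$$
\begin{aligned}
u_n&=x_n+\phi_n(x_n-x_{n-1}),\\
v_n&=P_C(u_n-\alpha\lambda_nMu_n),\\
T_n&=\{x\in\mathcal H:\langle u_n-\alpha\lambda_nMu_n-v_n,\,x-v_n\rangle\le0\},\\
q_n&=P_{T_n}(u_n-\gamma\lambda_nMv_n),\\
x_{n+1}&=(1-\tau_n-\sigma_n)u_n+\sigma_nq_n.
\end{aligned}
$$

---

We abbreviate

$$d_n=\|u_n-v_n\|^2+\|q_n-v_n\|^2,\qquad e_n=2\langle Mu_n-Mv_n,\,q_n-v_n\rangle .$$

**Remark 2.1** Tan et al. (2021) take $\mu\in(0,1)$ and make the choices in the table. In each row, their range of $\beta$ is exactly Condition (C4).

| Their algorithms | $(\alpha,\gamma)$ | $\kappa$ | Their range |
|---|---|---|---|
| 2.1 and 2.2 | $(1,\beta)$ | $\min\{\beta,\,2-\beta\}-\beta\mu$ | $0<\beta<2/(1+\mu)$ |
| 2.3 and 2.4 | $(\beta,1)$ | $\min\{1/\beta,\,2-1/\beta\}-\mu$ | $1/(2-\mu)<\beta<1/\mu$ |

Their first two algorithms stop if $u_n=v_n$ or $Mv_n=0$, in which case $v_n\in S$. The convergence theorems concern infinite runs, so we omit this test.

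### 2.1 The methods with adaptive step sizes

Fix $\lambda_1>0$ and numbers $\xi_n\ge0$ with $\sum_n\xi_n<\infty$. The adaptive rule is

$$\lambda_{n+1}=\begin{cases}\min\{\mu d_n/e_n,\ \lambda_n+\xi_n\}&\text{if }e_n>0,\\ \lambda_n+\xi_n&\text{otherwise.}\end{cases} \tag{2.1}$$

The next three lemmas do not depend on this rule. They hold for arbitrary positive step sizes.

**Lemma 2.1** *Assume (C1) and (C2). For every $p\in S$ and $n\ge1$,*

$$\|q_n-p\|^2\le\|u_n-p\|^2-\bigl(1-|1-\gamma/\alpha|\bigr)d_n+\gamma\lambda_ne_n .$$

*Proof* We drop the index $n$. By (1.1) we have $p\in C\subset T$, and pseudomonotonicity gives $\langle Mv,v-p\rangle\ge0$. Using in turn (1.1) for $P_T$, this inequality, and $q\in T$, we get

$$\langle u-q,q-p\rangle\ge\gamma\lambda\langle Mv,q-p\rangle\ge\gamma\lambda\langle Mv,q-v\rangle\ge\frac\gamma\alpha\langle u-v,q-v\rangle-\frac{\gamma\lambda e}{2}.$$

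Since $\|u-q\|^2=d-2\langle u-v,q-v\rangle$, it follows that

$$
\begin{aligned}
\|u-p\|^2-\|q-p\|^2&=\|u-q\|^2+2\langle u-q,q-p\rangle\\
&\ge d-2(1-\gamma/\alpha)\langle u-v,q-v\rangle-\gamma\lambda e .
\end{aligned}
$$

Now use $2|\langle u-v,q-v\rangle|\le d$. ∎

**Lemma 2.2** *Assume (C1) and (C2). Let $y_k\in\mathcal H$, $t_k>0$ and $w_k=P_C(y_k-t_kMy_k)$. If*

$$w_k\rightharpoonup z,\qquad y_k-w_k\to0,\qquad (y_k-w_k)/t_k\to0,$$

*then $z\in S$. In particular, $S$ contains a point of least norm.*

*Proof* We have $z\in C$. Fix $y\in C$. By (1.1), $\langle My_k-(y_k-w_k)/t_k,\,y-w_k\rangle\ge0$. Uniform continuity gives $My_k-Mw_k\to0$, and $\{w_k\}$ is bounded, so

$$\liminf_{k\to\infty}\,\langle Mw_k,y-w_k\rangle\ge0. \tag{2.2}$$

Suppose that $\langle Mz,y-z\rangle<0$. By continuity there is a point $x=z+\rho(y-z)\in C$, with $0<\rho<1$, such that $\langle Mx,y-z\rangle<0$. Then

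$$\langle Mx,w_k-x\rangle\to-\rho\langle Mx,y-z\rangle>0 .$$

For large $k$, pseudomonotonicity therefore gives $\langle Mw_k,w_k-x\rangle\ge0$. Hence

$$\langle Mw_k,y-w_k\rangle\le\langle Mw_k,y-x\rangle\to(1-\rho)\langle Mz,y-z\rangle<0,$$

where the limit uses $Mw_k\rightharpoonup Mz$. This contradicts (2.2), so $z\in S$.

The case $y_k=w_k\in S$, $t_k=1$ shows that $S$ is sequentially weakly closed. A weak cluster point of a norm-minimizing sequence in $S$ is thus a point of $S$ of least norm. ∎

**Lemma 2.3** *Assume (C3). Let $p\in\mathcal H$ and $c>0$, and suppose that the sequences of Algorithm 2.1 have the following properties.*

*(i) For all large $n$, $\|q_n-p\|^2\le\|u_n-p\|^2-c\,d_n$.*

*(ii) If $d_n\to0$ and $v_n\rightharpoonup z$ along a subsequence, then $\|z\|\ge\|p\|$.*

*Then $x_n\to p$.*

*Proof* The function $x\mapsto\|x-p\|^2-\|x-x_{n+1}\|^2$ is affine, and $x_{n+1}$ is a convex combination of $u_n$, $q_n$ and $0$. Evaluate the function at $x_{n+1}$, discard two nonpositive terms and apply (i). For large $n$ this gives

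$$
\begin{aligned}
\|x_{n+1}-p\|^2&\le(1-\tau_n-\sigma_n)\|u_n-p\|^2+\sigma_n\|q_n-p\|^2+\tau_n\bigl(\|p\|^2-\|x_{n+1}\|^2\bigr)\\
&\le(1-\tau_n)\|u_n-p\|^2+\tau_ns_n,
\end{aligned}\tag{2.3}
$$

where

$$s_n=\|p\|^2-\|x_{n+1}\|^2-ac\,d_n/\tau_n .$$

Fix $\eta>0$. We claim that $s_n<\eta$ for all large $n$. Otherwise, along a subsequence,

$$\|x_{n+1}\|^2+ac\,d_n/\tau_n\le\|p\|^2-\eta. \tag{2.4}$$

Along this subsequence $d_n\to0$, and along a further one $x_{n+1}\rightharpoonup z$ with $\|z\|<\|p\|$. There we also have

$$x_{n+1}-(1-\tau_n)v_n=(1-\tau_n-\sigma_n)(u_n-v_n)+\sigma_n(q_n-v_n)\to0 .$$

So $v_n\rightharpoonup z$, which contradicts (ii) and proves the claim.

Since $\|u_n-x_n\|\le\epsilon_n$, Young's inequality gives

$$\|u_n-p\|^2\le(1+\tau_n/2)\|x_n-p\|^2+(1+2/\tau_n)\epsilon_n^2 .$$

By (C3), the last term is at most $\eta\tau_n$ for large $n$. Insert this and the claim into (2.3), and use $(1-\tau_n)(1+\tau_n/2)\le1-\tau_n/2$. For all large $n$ we obtain

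$$\|x_{n+1}-p\|^2-4\eta\le(1-\tau_n/2)\bigl(\|x_n-p\|^2-4\eta\bigr).$$

The products of the factors $1-\tau_n/2$ tend to zero because $\sum_n\tau_n=\infty$. Hence $\limsup_n\|x_n-p\|^2\le4\eta$, and $\eta>0$ was arbitrary. ∎

By Remark 2.1, the next result contains Theorems 2.1 and 2.3 of Tan et al. (2021).

**Theorem 2.1** *Assume (C1)–(C4), and let $M$ be $L$-Lipschitz continuous on $\mathcal H$ for some $L>0$. Then the sequence $\{x_n\}$ of Algorithm 2.1 with step sizes (2.1) converges in norm to the unique point of least norm in $S$.*

*Proof* By Lemma 2.2, $S$ has a point $p$ of least norm. We check the two hypotheses of Lemma 2.3.

Since $e_n\le Ld_n$, induction in (2.1) gives $\lambda_n\ge\min\{\lambda_1,\mu/L\}$. The sequence $\lambda_n+\sum_{j\ge n}\xi_j$ is nonincreasing. So $\lambda_n$ has a positive limit, and $\lambda_n/\lambda_{n+1}\to1$. In both cases of (2.1) we have $e_n\le\mu d_n/\lambda_{n+1}$. Lemma 2.1 now gives (i) with $c=\kappa/2$.

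Let $d_n\to0$ and $v_n\rightharpoonup z$ along a subsequence $\{n_k\}$. The step sizes are bounded away from zero, so Lemma 2.2 applies with $y_k=u_{n_k}$ and $t_k=\alpha\lambda_{n_k}$. Thus $z\in S$, which gives (ii).

Hence $x_n\to p$. This holds for every point $p$ of least norm in $S$, so there is only one. ∎

### 2.2 The methods with Armijo-type step sizes

We now drop Lipschitz continuity. Fix $\delta>0$ and $\ell\in(0,1)$. The step size $\lambda_n$ is the first of the numbers $\delta,\delta\ell,\delta\ell^2,\dots$ for which

$$\lambda_ne_n\le\mu d_n, \tag{2.5}$$

where $v_n$, $T_n$ and $q_n$ are computed with the value being tried.

Suppose that a trial value $t$ is rejected at a point $u$. Let $w=P_C(u-\alpha tMu)$ and $q$ be the two projections computed in that trial. Then

$$2t\|Mu-Mw\|\,\|q-w\|>\mu\bigl(\|u-w\|^2+\|q-w\|^2\bigr)\ge2\mu\|u-w\|\,\|q-w\|.$$

So $q\neq w$, and

$$\mu\|u-w\|<t\,\|Mu-Mw\|. \tag{2.6}$$

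**Lemma 2.4** *Assume (C1) and (C2).*

*(a) Let $t_k$ be rejected at $y_k$, and put $w_k=P_C(y_k-\alpha t_kMy_k)$. If $y_k\rightharpoonup z$ and $y_k-w_k\to0$, then $z\in S$.*

*(b) At every point $u\in\mathcal H$, the line search ends after finitely many trials.*

*Proof* (a) By (2.6) and uniform continuity, $(y_k-w_k)/t_k\to0$. Apply Lemma 2.2 with the step sizes $\alpha t_k$.

(b) Suppose that every $t_k=\delta\ell^k$ is rejected at $u$. The corresponding points $w_k$ converge to $P_Cu$, so $\{Mw_k\}$ is bounded, and (2.6) gives $u-w_k\to0$. By (a), $u\in S$. But then $w_k=u$, which contradicts the strict inequality (2.6). ∎

The next result contains Theorems 2.2 and 2.4 of Tan et al. (2021).

**Theorem 2.2** *Assume (C1)–(C4). Then the sequence $\{x_n\}$ of Algorithm 2.1 with the line search (2.5) is well defined and converges in norm to the unique point of least norm in $S$.*

*Proof* The sequence is well defined by Lemma 2.4(b). Let $p$ be any point of least norm in $S$. As before, it suffices to check the hypotheses of Lemma 2.3. Lemma 2.1 and (2.5) give (i) with $c=\kappa$.

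For (ii), we work along a subsequence on which $d_n\to0$ and $v_n\rightharpoonup z$, and show that $z\in S$. If $\lambda_n$ is bounded away from zero along a further subsequence, this follows from Lemma 2.2.

Otherwise $\lambda_n\to0$, so for large $n$ the value $t_n=\lambda_n/\ell$ was rejected at $u_n$. Put $w_n=P_C(u_n-\alpha t_nMu_n)$. The vectors $Mu_n$ are bounded, because $Mv_n\rightharpoonup Mz$ and $Mu_n-Mv_n\to0$. Therefore

$$\|w_n-v_n\|\le\alpha(t_n-\lambda_n)\|Mu_n\|\to0 .$$

Thus $u_n-w_n\to0$ and $u_n\rightharpoonup z$, and Lemma 2.4(a) gives $z\in S$. ∎

**Remark 2.2** Pseudomonotonicity was used twice. Lemma 2.2 uses only *quasimonotonicity* on $C$, which means that $\langle Mx,y-x\rangle>0$ implies $\langle My,y-x\rangle\ge0$ for $x,y\in C$. Lemma 2.1 uses only

$$\langle Mv,v-p\rangle\ge0\quad\text{for all }v\in C, \tag{2.7}$$

and it is needed for only one point $p$. Suppose, then, that $M$ is quasimonotone on $C$, that some point $p$ of least norm in $S$ satisfies (2.7), and that the other hypotheses of Theorem 2.1 or 2.2 hold. The same proofs give $x_n\to p$.

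For example, let $\mathcal H=C=\mathbb R$ and $Mx=\max\{x-1,-|x+2|\}$. This operator is $1$-Lipschitz, positive on $(1,\infty)$ and nonpositive elsewhere. So it is quasimonotone and satisfies (2.7) with $p=1$. Here $S=\{-2,1\}$ is not convex. The inequality $\langle p,p-z\rangle\le0$ for $z\in S$, which Tan et al. (2021) use in their formula (2.26), fails at $z=-2$, but our argument still applies.

**Remark 2.3** We compare the proof with the closest earlier arguments.

1. Lemma 2.1 is the estimate of Tan et al. (2021, Lemmas 2.2 and 2.7), which develops that of Censor et al. (2011). We have only shortened and merged the derivations. The argument that the adaptive step sizes converge is that of Liu and Yang (2020). Examining the last rejected trial is the standard way to analyse a line search, as in Cai et al. (2021).

2. Moving a short distance along a segment, as in Lemma 2.2, is the device of Minty (1962). We apply it before passing to the limit. The product $\langle Mw_k,y-w_k\rangle$ of two weakly convergent sequences is then bounded above by a product with the fixed vector $y-x$. This replaces the case distinction, the perturbed test points and the Minty lemma in the argument of Vuong (2018) and Boţ et al. (2020).

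3. Several ingredients of Lemma 2.3 are known separately.
   - Keeping the squared distance to the anchor is customary in Hadamard spaces (Saejung 2010; Khatibzadeh and Mohebbi 2016).
   - Comparing the norm of a trajectory with $\|p\|$ is familiar from Tikhonov regularization (Attouch and Czarnecki 2002).
   - Placing the residual divided by $\tau_n$ in the error term is also an existing device. To our recollection it is used by Wang et al. (2016) for the proximal point algorithm.
   - Inertia is treated as a perturbation by Dong et al. (2017).
   - The final product argument is the usual proof of the scalar lemma of Xu (2002).

   What we add is the observation that the single inequality (2.4) yields boundedness, a vanishing residual and a weak limit of norm less than $\|p\|$ all at once. Together with Young's inequality for the inertial term, this makes a bound on the whole sequence unnecessary.

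## 3 Conclusions

The four strong convergence theorems of Tan et al. (2021) follow from one descent estimate, one test on a segment and one recursion, together with a short check of each step size rule. The proof uses only basic facts about projections and weak convergence. It keeps the original continuity assumptions and parameter ranges, and it requires pseudomonotonicity only on the feasible set.
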